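# A SHORT PROOF THAT STM-CLEAN CONVERGES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

STM-CLEAN is a soft-thresholded version of the CLEAN deconvolution algorithm, proposed by Solo for $l_1$-denoising. For unit-length regressors, Solo showed that its iterates approach a compact connected set on which the largest absolute covariance between a regressor and the residual equals the threshold. We prove this theorem in a few lines from Pythagoras' theorem, without the penalized criterion or Ostrowski's theorem. The argument gives more: the path of the iterates has finite length, so they converge to a single point. A two-variable example shows that this point need not solve the $l_1$-denoising problem.

***Index Terms***— CLEAN, $l_1$ denoising, soft thresholding, convergence.

## 1. INTRODUCTION

Radio astronomers recover point sources with CLEAN [1] by repeatedly subtracting from the data the source that best matches what is left. Schwarz [2] analysed the procedure as an iteration for least squares. A second route to sparse estimates is $l_1$-penalized least squares, found in [3] and, as the LASSO, in [4].

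Solo [5] linked the two and introduced STM-CLEAN, in which each CLEAN step is shortened by the penalty weight $h$. His main result [5, Theorem 3] describes its limiting behaviour. The proof bounds the change in the penalty at each step, deduces that the penalized criterion decreases, and concludes that the *squared* step lengths are summable. That does not imply convergence, so Ostrowski's theorem [6] is invoked to obtain a compact connected limit set. Convergence to the minimizer of the criterion is left open there, though simulations are reported to suggest it.

Our observation is that the penalty is best left out. Each step lowers the residual sum of squares by at least $2h$ times its length. For $h>0$ the step lengths themselves are therefore summable, and convergence follows at once. Estimates of this type are classical for projection methods [7]–[10], and we claim no novelty for the principle. We know of no earlier use of it for STM-CLEAN.

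Section 2 fixes notation. Section 3 defines the algorithms and discusses related work. Section 4 has the proof, which relies on none of the cited results. Section 5 answers the question left open in [5] in the negative, and section 6 concludes.

## 2. REGRESSION

We are given data $y\in\mathbb R^n$ and a matrix $X=(x_{(1)},\dots,x_{(p)})$ whose columns are scaled, as in [5], so that

$$\|x_{(u)}\|=1,\qquad 1\le u\le p.$$

Here $\|\cdot\|$ is the Euclidean norm. The variables in [5] are also centred, but we do not need this. Nothing is assumed about the rank of $X$.

A coefficient vector $b\in\mathbb R^p$ has residual and covariances

$$e(b)=y-Xb,\qquad \gamma_u(b)=x_{(u)}^Te(b).$$

For an iterate $b^{(k)}$ we write these as $e^{(k)}$ and $\gamma_u^{(k)}$. The $u$th coordinate vector of $\mathbb R^p$ is $\delta_u$.

## 3. CLEAN & RELATED ALGORITHMS

### 3.1. CLEAN and STM-CLEAN

Fix a threshold $h$ and a starting value $b^{(0)}$, usually $0$. At step $k$ let $u_k$ be any index maximizing $|\gamma_u^{(k)}|$. Let $s_k=\pm1$ be the sign of $\gamma_{u_k}^{(k)}$, taken as $+1$ at zero. STM-CLEAN is the iteration

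$$R_k=\max_u|\gamma_u^{(k)}|-h,\qquad b^{(k+1)}=b^{(k)}+s_kR_k\,\delta_{u_k}. \tag{3.1}$$

The threshold is a penalty weight, so $h>0$. Setting $h=0$ gives back CLEAN with unit gain.

### 3.2. Related Algorithms

Consider the polyhedron

$$K=\{e:|x_{(u)}^Te|\le h,\ 1\le u\le p\}.$$

When $R_k>0$, the step (3.1) projects the residual onto the most violated of the half-spaces defining $K$. So the residuals follow the relaxation method of Agmon [7] and of Motzkin and Schoenberg [8].

Such sequences are Fejér monotone with respect to $K$: their distance to each point of $K$ never increases. A theorem attributed to Raik says that a sequence in Hilbert space which is Fejér monotone with respect to a set with nonempty interior has finite length. See [9, Fact 1], [10, Proposition 5.10], and [11] for recent extensions.

That theorem is the closest earlier result to ours, and it offers another route to convergence. Inequality (4.1) below is an instance of the estimate behind it, for the ball of radius $h$ about $0$. For STM-CLEAN, however, the estimate can be read directly from the update, with no need to establish Fejér monotonicity or even to introduce $K$.

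## 4. L₁-DENOISING

The $l_1$-denoising problem is to minimize

$$J(b)=\tfrac12\|y-Xb\|^2+h\sum_{u=1}^p|b_u|.$$

Following [5], put

$$L=\{b:\max_u|\gamma_u(b)|=h\}.$$

### 4.1. Convergence of STM-CLEAN

**Theorem 1.** Let $X$ have unit columns, and let $h>0$ and $R_0\ge0$. Then the iteration (3.1) satisfies:

(i) $|\gamma_{u_k}^{(k+1)}|=h$ for every $k\ge0$.

(ii) $R_k\ge0$ for every $k\ge0$.

(iii) $\sum_{k\ge0}R_k\le\|e^{(0)}\|^2/(2h)$, and hence $R_k\to0$.

(iv) $b^{(k)}$ converges to a point of $L$.

*Remark.* This contains [5, Theorem 3], where $R_0>0$ is a standing assumption. Parts (i) and (ii) are unchanged and are obtained as they are there. In [5], part (iii) asserts only that $R_k\to0$, and part (iv) only convergence to a compact connected subset of $L$. A single point is such a subset.

*Proof.* Fix $k$ and let $v=s_kx_{(u_k)}$, a unit vector. By (3.1),

$$v^Te^{(k)}=h+R_k,\qquad e^{(k+1)}=e^{(k)}-R_kv.$$

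So the step changes the component of the residual along $v$ from $h+R_k$ to $h$, and leaves the part orthogonal to $v$ alone. This gives (i), hence $R_{k+1}\ge0$, which is (ii). By Pythagoras,

$$\|e^{(k)}\|^2-\|e^{(k+1)}\|^2=(h+R_k)^2-h^2\ \ge\ 2hR_k. \tag{4.1}$$

Summing over $k$ gives (iii). Since $\|b^{(k+1)}-b^{(k)}\|=R_k$ is summable, $b^{(k)}$ has a limit $b^\infty$. By continuity, $\max_u|\gamma_u(b^\infty)|=\lim_k(h+R_k)=h$, which is (iv). ∎

### 4.2. Further Remarks

None of the following is needed for Theorem 1.

*Descent of $J$.* The equality in (4.1) appears, in expanded form, in [5]. It says that $\frac12\|e\|^2$ falls by $hR_k+\frac12R_k^2$. The penalty rises by at most $hR_k$, so we recover Solo's inequality

$$J(b^{(k+1)})\le J(b^{(k)})-\tfrac12R_k^2.$$

Passing to $J$ thus cancels exactly the linear term that yields convergence.

*The case $R_0<0$.* The proof of (i) does not use the sign of $R_k$. So $R_1\ge0$ from any start, and Theorem 1 applies from $b^{(1)}$ onwards.

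*The case $h=0$.* For plain CLEAN, (i), (ii) and (4.1) hold unchanged, and summability can be restored as follows. Let $f^{(k)}$ be the orthogonal projection of $e^{(k)}$ onto the column space of $X$. On that space $f\mapsto\max_u|x_{(u)}^Tf|$ is a norm, so

$$c\|f^{(k)}\|\le R_k\le\|f^{(k)}\|$$

for some $c\in(0,1]$ depending only on $X$. Since $e^{(k)}-f^{(k)}$ is constant, (4.1) gives

$$\|f^{(k+1)}\|^2=\|f^{(k)}\|^2-R_k^2\le(1-c^2)\|f^{(k)}\|^2.$$

Hence $\sum_kR_k<\infty$, and (iv) follows as before.

## 5. EXAMPLE

The limit in Theorem 1 need not minimize $J$. Take $h=1$, $b^{(0)}=0$ and

$$x_{(1)}=\tfrac1{\sqrt2}(1,-1,0)^T,\qquad x_{(2)}=\tfrac1{\sqrt2}(1,0,-1)^T,\qquad y=4x_{(1)}+2x_{(2)}.$$

All three vectors are centred. The columns have unit length and inner product $\frac12$. The iteration runs as follows.

| $k$ | $b^{(k)}$ | $e^{(k)}$ | $\gamma^{(k)}$ | $R_k$ |
|---|---|---|---|---|
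| 0 | $(0,0)$ | $4x_{(1)}+2x_{(2)}$ | $(5,4)$ | $4$ |
| 1 | $(4,0)$ | $2x_{(2)}$ | $(1,2)$ | $1$ |
| 2 | $(4,1)$ | $x_{(2)}$ | $(\frac12,1)$ | $0$ |

It then stays at $b^\infty=(4,1)$, where $J=\frac{11}2$.

Now let $b_*=(\frac{10}3,\frac43)$. Its residual is $\frac23(x_{(1)}+x_{(2)})$, so $\gamma(b_*)=(1,1)$ and the gradient of $J$ vanishes at $b_*$. Since $X$ has full column rank, $J$ is strictly convex and $b_*$ is its unique minimizer. Indeed

$$J(b_*)=\tfrac{16}3<\tfrac{11}2=J(b^\infty).$$

The failure persists under small changes in $y$. The same two indices are selected, and the iteration halts with $\gamma_2=h$, $0<\gamma_1<h$ and $b_1>0$. Then $\partial J/\partial b_1=h-\gamma_1\ne0$. Also, each $\gamma_u(b^\infty)$ has the same sign as $b_u^\infty$, so the count of wrong signs used in the simulations of [5] would not detect the failure.

The geometry of section 3.2 explains the example. The optimal residual is the point of $K$ nearest to $y$, whereas successive projections in general find only some point of $K$. Both facts are discussed in [12], where coordinate descent for $J$ is identified with Dykstra's corrected projection method.

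## 6. CONCLUSIONS

With unit columns and threshold $h>0$, Solo's convergence theorem follows from one telescoping inequality for the residual sum of squares. The same inequality shows that STM-CLEAN travels a finite distance and has a single limit. That limit lies in $L$, but need not be the $l_1$-denoising solution.
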